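# Limits of accuracy in data-driven learning of Koopman operators with bounded kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pereverzyev and Solodky proved that a general regularization scheme recovers the Koopman operator of a stochastic differential equation from $m$ independent pairs with accuracy $O(m^{-1/4})$, provided that the kernel is bounded and its Hilbert space is invariant. We determine how far this order can be improved under the same assumptions. For a fixed kernel and invariant measure, a parameter computed from the Gram matrix gives errors whose fourth powers are summable. Conversely, every nonincreasing sequence with summable fourth powers is, for large $m$, a minimax lower bound for some bounded kernel. This happens already for diffusions with additive noise on the torus $\mathbb T^d$, $d\ge6$. For uniformly elliptic equations with Lipschitz coefficients on $\mathbb T^d$, $d\ge2$, the best order valid uniformly over normalized kernels is $m^{-\max\{1/4,\,3/(d+6)\}}$. No parameter sequence fixed independently of the kernel always gives $o(m^{-1/4})$.

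*Key words:* Koopman operator, general regularization scheme, minimax lower bound, parameter choice.

## 1 Introduction

The Koopman operator sends an observable of a dynamical system to its expected value after a given time. Learning it in a reproducing kernel Hilbert space (RKHS) is an ill-posed problem, which has been treated by Tikhonov regularization [9] and by spectral cut-off [16]. Pereverzyev and Solodky [15] analyzed a general scheme containing both methods. With the parameter $\alpha\asymp m^{-1/2}$ they obtained the accuracy $O(m^{-1/4})$, and they noted that no better order had been reported without spectral assumptions. The same parameter choice is used for trajectory data in [8]. Matching upper and lower bounds are known under assumptions on eigenvalue decay [3, 10, 11, 12], and for diffusions with sufficiently smooth coefficients [1, 13]. They do not decide what boundedness of the kernel alone allows for the equations considered in [15].

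The first contribution of this study answers that question. For a fixed bounded kernel with an invariant RKHS, and a fixed invariant measure, the possible nonincreasing minimax lower bounds are exactly the sequences in $\ell_4$. For instance, $m^{-1/4}(\log m)^{-q}$ is such a lower bound for some kernel if and only if $q>1/4$. The second contribution is a critical dimension. For uniformly elliptic Lipschitz equations on $\mathbb T^d$, the exponent $1/4$ can be increased for all bounded kernels if and only if $d\le5$. Finally, we show that a regularization parameter depending only on $m$ cannot give $o(m^{-1/4})$ for all kernels and systems.

Section 2 fixes the setting. Section 3 introduces the parameter choice. Section 4 constructs diffusions that preserve a prescribed RKHS and are hard to tell apart. The main results are stated and proved in Section 5, which ends with a comparison with the literature.

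## 2 Definitions, notation and concepts

Fix $t>0$ and consider the equation
$$dX_s=b(X_s)\,ds+\sigma(X_s)\,dW_s\tag{2.1}$$
with Lipschitz coefficients and an invariant probability measure $\mu$ on the state space $\mathcal X$. Its Koopman operators are $(K^sf)(x)=\mathbb E[f(X_s)\mid X_0=x]$.

The space $\mathcal X$ is a subset of a Euclidean space or the torus $\mathbb T^d=\mathbb R^d/2\pi\mathbb Z^d$. By Itô's formula, the standard embedding of $\mathbb T^d$ in $\mathbb R^{2d}$ preserves the form (2.1) and the Lipschitz property. Hence our examples belong to the setting of [15].

Let $H$ be the RKHS of a kernel $k$ on $\mathcal X$, and let $\Phi(x)=k(x,\cdot)$. The next two assumptions are in force throughout.

**Assumption 2.1.** *The kernel is continuous, and $k(x,x)\le1$ for all $x$.*

**Assumption 2.2.** *The pairs $(x_j,y_j)$, $j=1,\dots,m$, are independent copies of $(X_0,X_t)$ with $X_0\sim\mu$.*

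The third assumption enters [15] through relations (2.4) and (2.6) of that paper.

**Assumption 2.3.** *$K^tH\subset H$ and $\|K^t\|_{H\to H}\le R$.*

With $(u\otimes v)f=\langle v,f\rangle u$, put
$$C=\int\Phi(x)\otimes\Phi(x)\,d\mu(x),\qquad C_m=\frac1m\sum_{j=1}^m\Phi(x_j)\otimes\Phi(x_j).$$
Both operators have trace at most $1$, and $\|f\|^2_{L_{2,\mu}}=\langle Cf,f\rangle_H$. Their eigenvalues, in nonincreasing order, are denoted by $\lambda_j$ and $\hat\lambda_j$. The nonzero $\hat\lambda_j$ are those of the Gram matrix divided by $m$.

An *estimator* is any measurable rule assigning to the sample a linear map $\hat K$ from $H$ to functions on $\mathcal X$. Its error is
$$\operatorname{err}(\hat K)=\|K^t-\hat K\|_{H\to L_{2,\mu}}.$$
The *minimax error* $E_m(k,\mathcal P)$ on a class $\mathcal P$ of systems is the infimum of all $a\ge0$ for which some estimator satisfies $\mathbb P(\operatorname{err}>a)\le1/2$ for every system in $\mathcal P$.

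On $\mathbb T^d$ we write $e_\nu(x)=e^{i\nu\cdot x}$, $\nu\in\mathbb Z^d$, and denote coordinates by $x^{(1)},\dots,x^{(d)}$. Hilbert spaces are complexified when convenient, which does not change operator norms. Our examples use the translation-invariant, strictly positive definite kernels
$$k(x,y)=\sum_\nu\Lambda_\nu e_\nu(x-y),\qquad\Lambda_\nu=\Lambda_{-\nu}>0,\quad\sum_\nu\Lambda_\nu\le1.\tag{2.2}$$
For these, $\|f\|_H^2=\sum_\nu|\hat f(\nu)|^2/\Lambda_\nu$. If $\mu$ is uniform, the $\Lambda_\nu$ are the eigenvalues of $C$.

The letters $\gamma$ and $c$ stand for positive constants that may change from line to line. They never depend on $m$ or on the confidence level.

## 3 General regularization scheme with a data-driven parameter

Let $g_\alpha(s)$ be a measurable family of functions such that, for some $\kappa\ge1$,
$$(s+\alpha)|g_\alpha(s)|\le\kappa,\qquad\sqrt{s+\alpha}\,|1-sg_\alpha(s)|\le\kappa\sqrt\alpha\qquad(s\ge0,\ \alpha>0).\tag{3.1}$$
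Up to constants, these are conditions (3.1) and (3.2) of [15] with $p=1/2$. They hold for Tikhonov regularization, its iterates, and spectral cut-off. The estimator of [15] is
$$\hat K_\alpha f=g_\alpha(C_m)\,\frac1m\sum_{j=1}^mf(y_j)\Phi(x_j).\tag{3.2}$$

For $0<\delta\le1$ put $\beta=10m^{-1}\log(32m/\delta)$. We need a standard comparison of covariance operators (cf. [7]).

**Lemma 3.1.** *With probability at least $1-\delta/2$,*
$$C\preceq2C_m+\beta I,\qquad C_m\preceq2C+\beta I.\tag{3.3}$$

*Proof.* We use [18, Theorem 7.7.1]. If $Z_j$ are independent centered Hermitian matrices with $\|Z_j\|\le L$ and $\sum\mathbb EZ_j^2\preceq V$, then for $u\ge\|V\|^{1/2}+L/3$,
$$\mathbb P\Big(\Big\|\sum Z_j\Big\|\ge u\Big)\le8\,\frac{\operatorname{tr}V}{\|V\|}\exp\Big(-\frac{u^2/2}{\|V\|+Lu/3}\Big).$$
Take $\zeta_j=(C+\beta)^{-1/2}\Phi(x_j)$ and $Z_j=\zeta_j\otimes\zeta_j-\mathbb E\,\zeta_j\otimes\zeta_j$. We first compress these operators to finitely many vectors of an eigenbasis of $C$ and then pass to the limit.

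We may take $L=1/\beta$, and $\sum\mathbb EZ_j^2\preceq(m/\beta)C(C+\beta)^{-1}$. Obtain $V$ from the last operator by raising one eigenvalue to $m/\beta$. Then $\operatorname{tr}V/\|V\|\le1+1/\beta\le2m$. Since $m\beta\ge10$, the value $u=m/2$ is admissible, and the probability is at most $16me^{-3m\beta/28}\le\delta/2$. Outside this event, $\pm(C_m-C)\preceq(C+\beta)/2$, which gives (3.3). □

Define
$$D_m(\alpha)=\sum_j\frac{\hat\lambda_j(\hat\lambda_j+\beta)}{(\hat\lambda_j+\alpha)^2},$$
and let $\hat\alpha$ be the unique positive solution of
$$\alpha=\beta+D_m(\alpha)/m.\tag{3.4}$$
This rule uses only $\delta$ and the Gram matrix. Since $D_m$ is nonincreasing,
$$\beta\le\hat\alpha\le\max\{\alpha,\ \beta+D_m(\alpha)/m\}\qquad\text{for all }\alpha>0.\tag{3.5}$$
Fixed-point rules based on Gram eigenvalues appear in [17], and the second-order effective dimension that $D_m$ imitates appears in [7].

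Formula (3.2) also makes sense for $f\notin H$. We allow this in the next statement.

**Proposition 3.2.** *Let $H'$ be an RKHS whose kernel satisfies Assumption 2.1, and let $\|K^t\|_{H'\to H}\le R$. With probability at least $1-\delta$, the inequalities (3.3) hold and*
$$\|K^t-\hat K_{\hat\alpha}\|_{H'\to L_{2,\mu}}\le\sqrt2\,\kappa(R+2)\sqrt{\hat\alpha}.$$

*Proof.* Condition on points $x_1,\dots,x_m$ satisfying (3.3). This fixes $\hat\alpha$, and we write $g=g_{\hat\alpha}$. Let $\Phi'$ be the feature map of $H'$, and put
$$\xi_j=\Phi'(y_j)-\mathbb E[\Phi'(y_j)\mid x_j],\qquad\Xi=\frac1m\sum_j\Phi(x_j)\otimes\xi_j.$$
Then
$$K^t-\hat K_{\hat\alpha}=(I-g(C_m)C_m)K^t-g(C_m)\Xi.$$
By (3.3), $\|h\|_{L_{2,\mu}}\le\sqrt2\|(C_m+\beta)^{1/2}h\|_H$ for $h\in H$. In view of (3.1) and $\beta\le\hat\alpha$, the error is at most $\sqrt2(\kappa R\sqrt{\hat\alpha}+Z)$, where
$$Z=\|A\Xi\|_{HS},\qquad A=(C_m+\beta)^{1/2}g(C_m).$$
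The $\xi_j$ are independent and centered, with $\mathbb E\|\xi_j\|^2\le1$. Therefore
$$\mathbb EZ^2\le m^{-1}\operatorname{tr}(A^2C_m)\le\kappa^2D_m(\hat\alpha)/m\le\kappa^2\hat\alpha.$$

Let $Z_{(j)}$ be the infimum of $Z$ over $y_j$. By [4, Theorem 6.7], a uniform bound $\sum_j(Z-Z_{(j)})^2\le v$ implies $\mathbb P(Z>\mathbb EZ+u)\le e^{-u^2/(2v)}$. Write $Z=\langle T,A\Xi\rangle_{HS}$ with $\|T\|_{HS}\le1$. Changing $y_j$ moves $\xi_j$ by at most $2$, so $Z-Z_{(j)}\le2m^{-1}\|T^*A\Phi(x_j)\|$. Hence
$$\sum_j(Z-Z_{(j)})^2\le\frac4m\|T^*AC_m^{1/2}\|_{HS}^2\le\frac4m\|AC_m^{1/2}\|^2\le\frac{4\kappa^2}m.$$
With conditional probability at least $1-\delta/2$ we obtain
$$Z\le\kappa\sqrt{\hat\alpha}+\kappa\sqrt{8m^{-1}\log(2/\delta)}\le2\kappa\sqrt{\hat\alpha}.$$
Lemma 3.1 completes the proof. □

## 4 Diffusions that are hard to distinguish

In this section $d\ge2$, and constants depend only on $d$ and $t$. We consider
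$$dX_s=b(X_s)\,ds+\sqrt2\,dW_s\quad\text{on }\mathbb T^d,\qquad\operatorname{div}b=0,\tag{4.1}$$
with Lipschitz $b$. All these systems have the uniform distribution as their invariant measure $\mu$. We write $K_b^s$ for the Koopman operators, $\mathbb P_b$ for the law of the sample, and $\|\cdot\|$ for the norm and the operator norm of $L_{2,\mu}$. The generator of $K_b^s$ is $L_b=\Delta+b\cdot\nabla$, with domain the Sobolev space $W_2^2$.

Put $\|b\|_{\rm Lip}=\|b\|_\infty+\operatorname{Lip}(b)$. Let $\mathcal B(k)$ be the class of systems (4.1) with
$$\|b\|_{\rm Lip}\le1,\qquad K_b^sH\subset H,\qquad\|K_b^s\|_{H\to H}\le2\quad\text{for all }s\ge0.$$

As in [1, 13], we control the Kullback–Leibler divergence by a Hilbert–Schmidt norm, and we separate systems by means of a first eigenfunction of the Laplacian. Ours is $\psi=e_{(1,0,\dots,0)}$. We need estimates whose constants involve no derivatives of the drifts.

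**Lemma 4.1.** *Let $b,b'$ be drifts as in (4.1) with $\|b\|_\infty,\|b'\|_\infty\le\eta\le1/3$. Suppose that the Fourier spectrum of $v=b-b'$ lies in $\{3n\le|\nu|\le(d+5)n\}$, where $n\ge1$. Then*
$$\|(K_b^t-K_{b'}^t)\psi\|\ge n^{-2}\big(c\|v^{(1)}\|-\gamma\eta\|v\|_\infty\big),\tag{4.2}$$
$$\mathrm{KL}(\mathbb P_b,\mathbb P_{b'})\le\gamma mn^{-4}\|v\|_\infty^2.\tag{4.3}$$

*Proof.* The semigroups fix constants and preserve means, so we work on functions of mean zero. There $\|(b\cdot\nabla)\Delta^{-1}\|\le\|b\|_\infty$. Since $b\cdot\nabla$ is skew-symmetric, the same bound holds for $\Delta^{-1}(b\cdot\nabla)$.

Put $V=v\cdot\nabla$ and $U=\Delta^{-1}V\Delta^{-1}$. Let $P$ be the projection onto the frequencies $|\nu|\le n$. Then $PUP=0$, so $U=(I-P)U+PU(I-P)$. Since $\|(I-P)\Delta^{-1}\|\le n^{-2}$,
$$\|U\|\le2n^{-2}\|v\|_\infty.\tag{4.4}$$

Let $\Sigma$ be the closed sector $|\arg z|\le3\pi/4$, and put $\mathcal R_b(z)=(z-L_b)^{-1}$. On $\Sigma$ the operators $S=\Delta\mathcal R_0$ and $z\mathcal R_0$ have norm at most $\sqrt2$. The Neumann series for
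$$\mathcal R_b=\mathcal R_0\big(I-(b\cdot\nabla)\Delta^{-1}S\big)^{-1}$$
shows that $\mathcal R_b$ exists on $\Sigma$, that $\|z\mathcal R_b\|\le3$, and that $\|\Delta\mathcal R_b-S\|\le4\eta$. Replacing $(b,z)$ by $(-b,\bar z)$ and taking adjoints gives $\|\mathcal R_b\Delta-S\|\le4\eta$. We have
$$K_b^s=\frac1{2\pi i}\int_{\partial\Sigma}e^{sz}\mathcal R_b(z)\,dz,\qquad\mathcal R_b-\mathcal R_{b'}=(\mathcal R_b\Delta)\,U\,(\Delta\mathcal R_{b'}).$$
Consequently, for $s>0$,
$$\|\Delta K_b^s\|\le\frac\gamma s,\qquad\|K_b^s-K_{b'}^s\|\le\frac{\gamma\|U\|}s,\qquad\|K_b^t-K_{b'}^t-T\|\le\gamma\eta\|U\|,\tag{4.5}$$
where $T=(2\pi i)^{-1}\int_{\partial\Sigma}e^{tz}\mathcal R_0V\mathcal R_0\,dz$.

By the residue theorem, $T\psi$ is obtained from $V\psi=iv^{(1)}\psi$ by multiplying its $\nu$-th Fourier coefficient by
$$\frac{e^{-t}-e^{-t|\nu|^2}}{|\nu|^2-1}.$$
On the spectrum of $V\psi$ we have $2\le|\nu|\le(d+6)n$, so this factor is at least $cn^{-2}$. Together with (4.4) and (4.5), this proves (4.2).

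The operator $\Delta^{-1}$ lies in the Schatten class of order $2d$. By (4.5), the norm of $K_b^{t/(2d)}$ in that class is at most $\gamma$. Hölder's inequality for Schatten norms gives $\|K_b^{t/2}\|_{HS}\le\gamma$. From
$$K_b^t-K_{b'}^t=(K_b^{t/2}-K_{b'}^{t/2})K_b^{t/2}+K_{b'}^{t/2}(K_b^{t/2}-K_{b'}^{t/2})$$
we get $\|K_b^t-K_{b'}^t\|_{HS}\le\gamma\|U\|$.

Let $p_b$ be the transition density at time $t$ with respect to $\mu$. Aronson's Gaussian lower bound [2], periodized, gives $p_b\ge c$ for all drifts with $\|b\|_\infty\le1$. Bounding the divergence by the $\chi^2$-divergence, we find
$$\mathrm{KL}(\mathbb P_b,\mathbb P_{b'})\le m\iint\frac{(p_b-p_{b'})^2}{p_{b'}}\,d\mu\,d\mu\le\gamma m\|K_b^t-K_{b'}^t\|_{HS}^2.$$
Now (4.3) follows from (4.4). □

**Proposition 4.2.** *There are constants $\eta\in(0,1/3]$ and $c_1,c_2>0$, and for every integer $n\ge8$ a finite set $\mathcal V_n$ of divergence-free fields, with the following properties.*

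*(i) Each $v\in\mathcal V_n$ has spectrum in $\{|\nu|\le(d+5)n\}$ and satisfies $\|v\|_\infty\le\gamma n^2$ and $\|v\|_{\rm Lip}\le\gamma n^3$.*

*(ii) Let $0<\varepsilon\le c_1\sqrt{n^d/m}$. Let $b_0$ be a drift as in (4.1) with $\|b_0+\varepsilon v\|_\infty\le\eta$ for all $v\in\mathcal V_n$. Then every $L_{2,\mu}$-valued statistic $\hat u$ satisfies*
$$\frac1{|\mathcal V_n|}\sum_{v\in\mathcal V_n}\mathbb P_{b_0+\varepsilon v}\big(\|\hat u-K^t_{b_0+\varepsilon v}\psi\|\ge c_2\varepsilon\big)\ge\frac34.$$

*Proof.* Put $N=n^d$ and consider the Fejér kernel
$$F(x)=\prod_{j=1}^d\frac1n\sum_{|q|<n}\Big(1-\frac{|q|}n\Big)e^{iqx^{(j)}}.$$
For $\theta\in[-1,1]^N$, indexed by $l\in\{0,\dots,n-1\}^d$, let $\varphi_\theta(x)=\sum_l\theta_lF(x-2\pi l/n)$. These translates of $F$ are nonnegative and sum to $1$, so $\|\varphi_\theta\|_\infty\le1$.

The cube $\max_j|\nu^{(j)}|\le n/2$ contains a complete system of residues modulo $n$, and $\hat F(\nu)\ge(2n)^{-d}$ on it. The discrete Parseval identity therefore gives
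$$\|\varphi_\theta\|^2\ge4^{-d}N^{-1}\sum_l\theta_l^2.$$

Set
$$h_\theta=\varphi_\theta\cos(4nx^{(2)}),\qquad v_\theta=n(\partial_2h_\theta,-\partial_1h_\theta,0,\dots,0).$$
The field $v_\theta$ is divergence-free and linear in $\theta$. Its frequencies satisfy $3n<|\nu^{(2)}|<5n$ and $|\nu^{(j)}|<n$ for $j\ne2$. Bernstein's inequality for trigonometric polynomials gives the bounds in (i). Also
$$\|v_\theta^{(1)}\|\ge3n^2\|h_\theta\|=3n^2\|\varphi_\theta\|/\sqrt2.$$

By the Varshamov–Gilbert lemma [19, Lemma 2.9], there is $\Theta\subset\{0,1\}^N$ with $|\Theta|\ge2^{N/8}$ whose elements differ pairwise in at least $N/8$ places. Let $\mathcal V_n=\{v_\theta:\theta\in\Theta\}$.

Apply Lemma 4.1 to two distinct drifts $b=b_0+\varepsilon v_\theta$ and $b'=b_0+\varepsilon v_{\theta'}$. For sufficiently small $\eta$, $c_1$ and $c_2$ it yields
$$\|(K_b^t-K_{b'}^t)\psi\|\ge(c-\gamma\eta)\varepsilon\ge2c_2\varepsilon,\qquad\mathrm{KL}(\mathbb P_b,\mathbb P_{b'})\le\gamma c_1^2N\le\tfrac18\log|\Theta|.$$
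By Fano's inequality [19, Section 2.7], every rule for identifying $\theta$ has average error probability at least $1-(\max\mathrm{KL}+\log2)/\log|\Theta|$. This is at least $3/4$, because $N\ge64$. Apply it to the rule that selects the function $K_b^t\psi$ nearest to $\hat u$. □

It remains to make these systems preserve one RKHS. Call $\Lambda:[0,\infty)\to(0,\infty)$ a *profile* if it is constant on $[0,1]$, if $\sum_\nu\Lambda(|\nu|)\le1$, and if on $[1,\infty)$
$$r^4\Lambda(r)\text{ is nonincreasing},\qquad r^{d+6}\Lambda(r)\text{ is nondecreasing},\qquad\Lambda(r)\le r^{-6}.\tag{4.6}$$
Let $k_\Lambda$ be the kernel (2.2) with $\Lambda_\nu=\Lambda(|\nu|)$, and let $H$ be its RKHS. We also use the space $G$ with two derivatives fewer:
$$\|f\|_G^2=\sum_\nu\omega(|\nu|)^2|\hat f(\nu)|^2,\qquad\omega(r)=\max(1,r)^{-2}\Lambda(r)^{-1/2}.$$
Let $\|b\|_*$ be the norm of the map $f\mapsto b\cdot f$ from $G^d$ to $G$.

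**Lemma 4.3.** *(i) If $v\in\mathcal V_n$, then $\|v\|_*\le\gamma\Lambda(n)^{-1/2}$.*

*(ii) If $b$ is a drift as in (4.1) with $\|b\|_*\le1/3$, then $K_b^sH\subset H$ and $\|K_b^s\|_{H\to H}\le2$ for all $s\ge0$.*

*Proof.* (i) By (4.6), $\omega$ is nondecreasing, $\omega\ge1$, and $\omega(sr)\le s^{(d+2)/2}\omega(r)$ for $s,r\ge1$. Put $Q=(d+5)n$. Split $f\in G^d$ into parts $f_l$ with spectra in $\{lQ\le|\nu|<(l+1)Q\}$, $l\ge0$.

The spectrum of $v\cdot f_l$ lies in $\{(l-1)Q\le|\nu|<(l+2)Q\}$, and each frequency belongs to at most three such sets. Hence
$$\|v\cdot f\|_G^2\le3\|v\|_\infty^2\sum_{l\ge0}\omega((l+2)Q)^2\|f_l\|^2.$$
A term with $l\ge1$ is at most $\gamma\|f_l\|_G^2$. The term with $l=0$ is at most $\gamma\omega(n)^2\|f_0\|_G^2$. Thus $\|v\|_*\le\gamma n^2\omega(n)=\gamma\Lambda(n)^{-1/2}$.

(ii) Let $H^0$ and $G^0$ be the subspaces of functions of mean zero. For $u\in H^0$,
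$$\|u\|_G\le\|\nabla u\|_G\le\|\Delta u\|_G=\|u\|_H,\qquad\|b\cdot\nabla u\|_G\le\tfrac13\|\nabla u\|_G.$$
Therefore $L_b:H^0\to G^0$ is bijective, and
$$\tfrac23\|u\|_H\le\|L_bu\|_G\le\tfrac43\|u\|_H,\qquad\operatorname{Re}\langle L_bu,u\rangle_G\le-\tfrac23\|\nabla u\|_G^2.$$
By the Lumer–Phillips theorem [14, Section 1.4], $L_b$ with domain $H^0$ generates a contraction semigroup on $G^0$. This generator is a restriction of the generator in $L_{2,\mu}$, so the semigroup is the restriction of $K_b^s$. It preserves its domain $H^0$ and commutes with $L_b$. Hence
$$\|K_b^su\|_H\le\tfrac32\|K_b^sL_bu\|_G\le\tfrac32\|L_bu\|_G\le2\|u\|_H.$$
Finally, constants are fixed by $K_b^s$ and are orthogonal to $H^0$. □

For a profile $\Lambda$ put
$$r_m^2=\max_{n\in\mathbb N}\min\{\Lambda(n),\ n^d/m\}.$$

**Proposition 4.4.** *Let $\Lambda$ be a profile.*

*(i) For every $m$, $E_m(k_\Lambda,\mathcal B(k_\Lambda))\ge c\sqrt{\Lambda(1)}\,r_m$.*

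*(ii) If $a_m/r_m\to0$, then for every sequence of estimators $\hat K_m$ there is one system in $\mathcal B(k_\Lambda)$ with $\mathbb P(\operatorname{err}(\hat K_m)\ge a_m)\ge1/2$ for infinitely many $m$.*

*Proof.* Let $n_m$ be eight times a maximizer in the definition of $r_m$. By (4.6),
$$r_m\le\sqrt{n_m^d/m},\qquad r_m\le\gamma\sqrt{\Lambda(n_m)}\le\gamma n_m^{-3}.$$
By Proposition 4.2(i) and Lemma 4.3(i), there is a constant $c_3\in(0,c_1]$ such that
$$\|c_3r_mv\|_{\rm Lip}+\|c_3r_mv\|_*\le\eta\qquad\text{for all }m\text{ and all }v\in\mathcal V_{n_m}.\tag{4.7}$$

(i) By Lemma 4.3(ii), the drifts $c_3r_mv$ define systems in $\mathcal B(k_\Lambda)$. Apply Proposition 4.2(ii) with $b_0=0$, $\varepsilon=c_3r_m$ and $\hat u=\hat K\psi$, and use $\|\psi\|_H=\Lambda(1)^{-1/2}$.

(ii) We randomize over many scales, as is usual for individual lower bounds [6, Chapter 3]. Choose $m_1<m_2<\cdots$ such that
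$$a_{m_l}\le c_2\sqrt{\Lambda(1)}\,\varepsilon_l,\qquad\text{where }\varepsilon_l=2^{-l}c_3r_{m_l}.$$
Let $b=\sum_{l\ge1}\varepsilon_lv_l$, where the $v_l$ are independent and uniformly distributed on $\mathcal V_{n_{m_l}}$. By (4.7), every realization satisfies $\|b\|_{\rm Lip}+\|b\|_*\le\eta$, and so defines a system in $\mathcal B(k_\Lambda)$.

Put $\pi_l(b)=\mathbb P_b(\|\hat K_{m_l}\psi-K_b^t\psi\|\ge c_2\varepsilon_l)$. Conditioning on all $v_j$ with $j\ne l$ and applying Proposition 4.2(ii) gives $\mathbb E\pi_l\ge3/4$. Since $\pi_l\le1$, Fatou's lemma gives $\mathbb E\limsup_l\pi_l\ge3/4$. Hence some realization has $\pi_l(b)\ge1/2$ for infinitely many $l$. □

## 5 Main results

Put $\mathcal N(\alpha)=\sum_j\lambda_j^2/(\lambda_j+\alpha)^2$. Let $\tau_m$ be the positive solution of $\mathcal N(\tau)=m\tau$, with $\tau_m=0$ if $C=0$. The sequence $\tau_m$ is nonincreasing and depends only on $k$ and $\mu$.

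**Theorem 5.1.** *Let Assumptions 2.1–2.3 and (3.1) hold, and let $\hat\alpha$ be given by (3.4). With probability at least $1-\delta$,*
$$\operatorname{err}(\hat K_{\hat\alpha})\le\gamma\big(\sqrt{\tau_m}+(\beta/m)^{1/6}+\sqrt\beta\big),\tag{5.1}$$
*where $\gamma$ depends only on $\kappa$ and $R$. Moreover,*
$$\tau_m\le\frac1{2\sqrt m},\qquad\sum_{m\ge1}\tau_m^2\le2\int k(x,x)\,d\mu(x).\tag{5.2}$$
*In particular, if $\delta=m^{-2}$ is used for the sample of size $m$, then almost surely*
$$\sum_{m\ge1}\operatorname{err}(\hat K_{\hat\alpha})^4<\infty\qquad\text{and}\qquad\operatorname{err}(\hat K_{\hat\alpha})=o(m^{-1/4}).$$

*Proof.* Under (3.3), the min-max principle gives $\hat\lambda_j\le2\lambda_j+\beta$. If $\hat\lambda_j\ge2\beta$, then $\hat\lambda_j\le4\lambda_j$, and the $j$-th term of $D_m(\alpha)$ is at most $24\lambda_j^2/(\lambda_j+\alpha)^2$. Otherwise that term is at most $3\beta\hat\lambda_j/\alpha^2$. Thus
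$$D_m(\alpha)\le24\,\mathcal N(\alpha)+3\beta/\alpha^2.$$
Taking $\alpha=\tau_m+(\beta/m)^{1/3}$ in (3.5), we obtain
$$\hat\alpha\le24\tau_m+3(\beta/m)^{1/3}+\beta.$$
Proposition 3.2 with $H'=H$ now gives (5.1).

The first bound in (5.2) follows from $\mathcal N(\alpha)\le\operatorname{tr}C/(4\alpha)$. For the second, note that $\tau_m>\alpha$ exactly when $m<\mathcal N(\alpha)/\alpha$. Hence
$$\sum_m\tau_m^2=\int_0^\infty2\alpha\,\#\{m:\tau_m>\alpha\}\,d\alpha\le2\int_0^\infty\mathcal N(\alpha)\,d\alpha=2\sum_j\lambda_j=2\int k(x,x)\,d\mu(x).$$

For $\delta=m^{-2}$, the right-hand side of (5.1) is therefore a nonincreasing sequence in $\ell_4$. Such a sequence is $o(m^{-1/4})$. By the Borel–Cantelli lemma, almost surely (5.1) holds for all large $m$. □

The next theorem shows that boundedness of the kernel implies nothing beyond this summability.

**Theorem 5.2.** *Let $d\ge6$, and let $(a_m)$ be positive and nonincreasing with $\sum a_m^4<\infty$. There is a kernel $k$ of the form (2.2) on $\mathbb T^d$ with the following properties.*

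*(i) $E_m(k,\mathcal B(k))\ge a_m$ for all large $m$.*

*(ii) For every sequence of estimators $\hat K_m$ there is one system in $\mathcal B(k)$ with $\mathbb P(\operatorname{err}(\hat K_m)\ge a_m)\ge1/2$ for infinitely many $m$.*

*Proof.* For $n\in\mathbb N$ put $q_n(r)=r^{-d}\min\{r/n,\,n/r\}$ for $r\ge1$, and extend $q_n$ as a constant to $[0,1]$. Since $d\ge6$, each $q_n$ satisfies (4.6). Summing separately over $|\nu|\le n$ and $|\nu|>n$ gives $\sum_\nu q_n(|\nu|)\le\gamma_d$, with $\gamma_d\ge1$ independent of $n$.

Let $w_l\ge0$, $l\ge0$, satisfy $\sum w_l\le1$. Put
$$n_l=\max\{1,\lceil(2^lw_l)^{1/(2d)}\rceil\},\qquad\Lambda=\frac1{2\gamma_d}\Big(q_1+\sum_lw_lq_{n_l}\Big).$$
Then $\Lambda$ is a profile with $\Lambda(1)\ge c$. We claim that
$$r_m^4\ge c\,w_l2^{-l}\qquad\text{for }2^l\le m<2^{l+1},\tag{5.3}$$
where $c$ depends only on $d$. If $2^lw_l\ge1$, then $n_l^d\asymp(2^lw_l)^{1/2}$ and $\Lambda(n_l)\ge cw_ln_l^{-d}$, so the choice $n=n_l$ gives (5.3). Otherwise the choice $n=1$ gives $r_m^2\ge c/m$, which suffices.

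By Cauchy condensation, $\sum_l2^la_{2^l}^4<\infty$. We can therefore choose the weights so that
$$\sum_lw_l\le1,\qquad w_l\ge c2^{-l/2},\qquad2^la_{2^l}^4/w_l\to0.\tag{5.4}$$
Then $a_m/r_m\to0$, and both assertions follow from Proposition 4.4. □

**Corollary 5.3.** *For a positive nonincreasing sequence $(a_m)$ the following statements are equivalent.*

*(i) $\sum_ma_m^4<\infty$.*

*(ii) There are a kernel $k$ satisfying Assumption 2.1 and a class $\mathcal P$ of systems (2.1), with a common invariant measure and a common constant $R$ in Assumption 2.3, such that $E_m(k,\mathcal P)\ge a_m$ for all large $m$.*

*Proof.* Theorem 5.2 shows that (i) implies (ii). Conversely, for $m\ge2$ the right-hand side of (5.1) with $\delta=m^{-2}$ bounds $E_m(k,\mathcal P)$, and it belongs to $\ell_4$. □

We now show that the dimension six cannot be lowered for nondegenerate equations on the torus. Fix $M\ge2$. Let $\mathcal U$ be the class of systems (2.1) on $\mathbb T^d$ with
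$$\|b\|_{\rm Lip}\le M,\qquad\|\sigma\|_{\rm Lip}\le M,\qquad\sigma\sigma^\top\succeq M^{-1}I,$$
where matrices carry the operator norm. Let $\mathcal U(k)$ be the subclass satisfying Assumption 2.3 with $R=2$.

**Theorem 5.4.** *(i) If $1\le d\le5$, then $E_m(k,\mathcal U)\le\gamma m^{-3/(d+6)}$ for every kernel satisfying Assumption 2.1. No invariance of $H$ is required.*

*(ii) For every $d\ge2$,*
$$\sup_kE_m(k,\mathcal U(k))\asymp m^{-\max\{1/4,\ 3/(d+6)\}},$$
*where the supremum is over all kernels satisfying Assumption 2.1.*

*The constants depend only on $d$, $t$ and $M$.*

*Proof.* (i) We first show that, for continuous $f$,
$$\|K^tf\|_{W_2^3}\le\gamma\|f\|_\infty.\tag{5.5}$$
It suffices to treat smooth coefficients. Indeed, a fine mollification changes $M$ by at most a factor $2$, and the corresponding functions $K^tf$ converge pointwise and boundedly.

In this paragraph $\|\cdot\|$ is the $L_2$-norm for Lebesgue measure. Put $a=\sigma\sigma^\top/2$ and $L=a:\nabla^2+b\cdot\nabla$. Since $a$ is Lipschitz, $L$ is a uniformly elliptic operator in divergence form plus a first-order term with bounded coefficients. It therefore generates an analytic semigroup on $L_2$, with bounds depending only on $d$ and $M$ [14, Section 7.2]. Thus $u=K^tf$ satisfies
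$$\|u\|+\|Lu\|+\|L^2u\|\le\gamma\|f\|.$$
We also have the elliptic estimate $\|h\|_{W_2^2}\le\gamma(\|Lh\|+\|h\|)$ [5, Theorem 8.8]. Apply it to $u$ and to $Lu$. Then apply it to $\partial_ju$, using
$$L\partial_ju=\partial_jLu-\partial_ja:\nabla^2u-\partial_jb\cdot\nabla u.$$
This proves (5.5).

For $d\le5$, the space $W_2^3$ is, up to equivalence of norms, the RKHS $\tilde H$ of the kernel (2.2) with $\Lambda_\nu=c\max(1,|\nu|)^{-6}$. Since $\|f\|_\infty\le\|f\|_H$, (5.5) gives $\|K^t\|_{H\to\tilde H}\le\gamma$. We use (3.2) and (3.4) with this Sobolev kernel and the Tikhonov filter. By Proposition 3.2 with $\delta=1/2$, the error is at most $\gamma\sqrt{\hat\alpha}$ with probability at least $1/2$.

Let $P$ be the projection in $\tilde H$ onto the frequencies $|\nu|\le n$, where $n\ge1$. Its rank is $N\le\gamma n^d$. For every sample,
$$\sum_{j>N}\hat\lambda_j\le\operatorname{tr}\big((I-P)C_m\big)=\sum_{|\nu|>n}\Lambda_\nu\le\gamma n^{d-6}.$$
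Hence, for $\alpha\ge\beta$,
$$D_m(\alpha)\le\sum_j\frac{\hat\lambda_j}{\hat\lambda_j+\alpha}\le\gamma\big(n^d+n^{d-6}/\alpha\big).$$
Take $n=m^{1/(d+6)}$ and $\alpha=n^{-6}+\beta$ in (3.5). This gives $\hat\alpha\le\gamma m^{-6/(d+6)}$, which proves (i).

(ii) The upper bounds follow from (i) and from Theorem 5.1 with $\delta=1/2$. For the lower bounds we use $\mathcal B(k)\subset\mathcal U(k)$ and Proposition 4.4(i). If $d\le5$, the profile $\Lambda(r)=c\max(1,r)^{-6}$ has $r_m\ge cm^{-3/(d+6)}$. If $d\ge6$ and $2^l\le m<2^{l+1}$, take $w_l=1$ and all other weights zero in (5.3). □

Our last theorem concerns the parameter choice. It uses one explicit system on $\mathbb T^2$, with uniform $\mu$:
$$dX^{(1)}_s=ds,\qquad dX^{(2)}_s=\sqrt2\,dW_s.\tag{5.6}$$
Its Koopman operators are Fourier multipliers of modulus at most $1$. Hence Assumption 2.3 holds with $R=1$ for every kernel (2.2).

**Theorem 5.5.** *Consider the system (5.6) and any family $g_\alpha$ satisfying (3.1).*

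*(i) For every sequence of numbers $\alpha_m>0$ there are a kernel (2.2) and $c>0$ such that $\mathbb P(\operatorname{err}(\hat K_{\alpha_m})\ge cm^{-1/4})\ge c$ for infinitely many $m$.*

*(ii) For every positive nonincreasing $(a_m)\in\ell_4$ there are a kernel (2.2) and $c>0$ such that, for all large $m$, every parameter choice $\alpha=\alpha(x_1,\dots,x_m)$ has $\mathbb P(\operatorname{err}(\hat K_\alpha)\ge a_m)\ge c$.*

*Proof.* Set $\Lambda_{(l,0)}=2^{-|l|-3}$ for $l\in\mathbb Z$, and $\Lambda_{(0,\pm1)}=1/16$. These coefficients sum to $1/2$. Below we assign further coefficients of total mass at most $1/4$. All remaining frequencies receive positive symmetric coefficients of total mass at most $1/4$.

Take $\delta=1$ and condition on points $x_1,\dots,x_m$ satisfying (3.3). This event has probability at least $1/2$, and conditioning fixes $\alpha$.

*Bias.* Let $\nu=(l,0)$ and $f=\sqrt{\Lambda_\nu}\,e_\nu$. Then $\|f\|_H=1$, $Cf=\Lambda_\nu f$ and $\langle C_mf,f\rangle_H=\Lambda_\nu$. Since $f(y_j)=e^{itl}f(x_j)$,
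$$(K^t-\hat K_\alpha)f=e^{itl}\big(f-g_\alpha(C_m)C_mf\big).$$
Taking the component along $f$ and using $|g_\alpha|\le\kappa/\alpha$, we get
$$\operatorname{err}(\hat K_\alpha)\ge\sqrt{\Lambda_\nu}\,(1-\kappa\Lambda_\nu/\alpha).$$
The largest $\Lambda_{(l,0)}$ not exceeding $\alpha/(2\kappa)$ gives
$$\operatorname{err}(\hat K_\alpha)^2\ge c\min\{1,\alpha\}.\tag{5.7}$$

*Variance.* Let $f=e_{(0,1)}$, so that $\|f\|_H=4$. Write
$$Y=(\hat K_\alpha-K^t)f=u_0+\sum_{j=1}^m\zeta_ju_j,\qquad u_j=m^{-1}g_\alpha(C_m)\Phi(x_j),$$
where $u_0$ is nonrandom and $\zeta_j=f(y_j)-K^tf(x_j)$. The $\zeta_j$ are independent and centered, with $|\zeta_j|\le2$ and $\mathbb E|\zeta_j|^2=1-e^{-2t}$.

Put $J=\sum_{j=0}^m\|u_j\|^2_{L_{2,\mu}}$. Expanding the moments gives $\mathbb E\|Y\|_{L_{2,\mu}}^2\ge cJ$ and $\mathbb E\|Y\|_{L_{2,\mu}}^4\le\gamma J^2$. By the Paley–Zygmund inequality, $\|Y\|_{L_{2,\mu}}^2\ge cJ$ with probability at least $c$.

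If $f_j$ are orthonormal eigenvectors of $C_m$, then
$$J\ge\frac1m\sum_j\langle Cf_j,f_j\rangle_H\,\hat\lambda_jg_\alpha(\hat\lambda_j)^2.$$
Suppose that $\lambda_j\ge8\kappa^2\alpha+5\beta$. Then (3.3) gives $\hat\lambda_j\ge4\kappa^2\alpha+2\beta$ and $\langle Cf_j,f_j\rangle_H\ge\hat\lambda_j/4$. Also (3.1) gives $\hat\lambda_jg_\alpha(\hat\lambda_j)\ge1/2$. The $j$-th summand is thus at least $1/16$. With conditional probability at least $c$, therefore,
$$\operatorname{err}(\hat K_\alpha)^2\ge\frac cm\,\#\{\nu:\Lambda_\nu\ge8\kappa^2\alpha+5\beta\}.\tag{5.8}$$

(i) If $\limsup\sqrt m\,\alpha_m>0$, use (5.7). Otherwise $s_m=8\kappa^2\alpha_m+5\beta$ is $o(m^{-1/2})$. Choose $m_1<m_2<\cdots$ with $\sum_l2\lceil\sqrt{m_l}\rceil s_{m_l}\le1/4$. For each $l$, assign the value $s_{m_l}$ to $\lceil\sqrt{m_l}\rceil$ unused pairs $\pm\nu$. Then (5.8) proves the claim for $m=m_l$.

(ii) Take weights as in (5.4). For each $l$, assign the value $\vartheta_l=w_l/(8N_l)$ to $N_l=\lceil(2^lw_l)^{1/2}\rceil$ unused pairs $\pm\nu$. Let $2^l\le m<2^{l+1}$ with $l$ large. Then both $\vartheta_l$ and $N_l/m$ are of order $(w_l2^{-l})^{1/2}$, and $5\beta\le\vartheta_l/2$.

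Use (5.7) if $8\kappa^2\alpha\ge\vartheta_l/2$, and (5.8) otherwise. In both cases $\operatorname{err}(\hat K_\alpha)^4\ge cw_l2^{-l}$ with conditional probability at least $c$. By (5.4), this bound exceeds $a_m^4$ for large $m$. □

**Remark 5.6.** Assumption 2.3 is used in the proof of [15, Theorem 4.1], although it is not listed in the statement. It cannot be omitted. Take any kernel on $\mathbb T^d$ whose RKHS contains the real and imaginary parts of $\psi$. Repeat the proof of Proposition 4.4(ii) with $n_m=8\lceil m^{1/(d+6)}\rceil$, with $n_m^{-3}$ in place of $r_m$ and $\|\psi\|_H^{-1}$ in place of $\sqrt{\Lambda(1)}$, and without the condition on $\|b\|_*$. For every sequence of estimators this gives one system (4.1) whose error is at least $m^{-3/(d+6)}/\log m$, with probability at least $1/2$, for infinitely many $m$. For $d\ge7$ this is not $O(m^{-1/4})$.

**Remark 5.7.** Theorem 5.1 replaces the bound $m^{-1/4}\log^{3/4}(2/\delta)$ of [15] by an $\ell_4$ sequence in which $\delta$ enters only through terms of polynomially smaller order than $m^{-1/4}$. The rates in [10, 11, 12] assume $\lambda_j=O(j^{-1/p})$. Boundedness of the kernel guarantees only $p=1$, and then, without extra smoothness, those rates reduce to $m^{-1/4}$. The corresponding lower bounds concern general conditional distributions or Markov chains, rather than equations (2.1). Moreover, as observed in [12], the two-sided decay $\lambda_j\asymp j^{-1/p}$ used for lower bounds is impossible for a bounded kernel when $p=1$. The regression results of [3] allow nonpolynomial decay, but keep regularity conditions on the eigenvalues. The diffusion results of [1, 13] require a diffusivity of Sobolev smoothness greater than $2d-1$.

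Corollary 5.3 settles the case in which nothing is assumed about the eigenvalues, and it does so within the class (2.1). We have not proved a lower bound matching Theorem 5.4(i) for $d=1$, nor determined the minimax order for degenerate equations in dimensions below six.
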